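# The Identifying Power of Mean Independence Given Multidimensional Unobserved Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Ura and Zhang (2024) bound policy relevant treatment effects by assuming that potential outcomes are mean-independent of the treatment and the instrument given multidimensional unobserved heterogeneity. We ask how much of statistical independence this assumption contains. For each potential outcome, its content is summarized by a *least envelope*, a counterpart of the density envelope. The least envelope solves a one-dimensional recursion that starts at the convex-relaxation bounds and converges to the sharp bounds for that outcome. If the outcome densities are log-concave and ordered by likelihood ratio, the assumption rules out at least 30 percent as much of the outcome range as statistical independence does, for any instrument. No positive fraction holds for the convex relaxation. For location shifts over an interval with a constant propensity score, the best guarantee is exactly one half, and the limiting fraction for normal outcomes is $\pi/4$. With three instrument values, the assumption can point identify the average treatment effect despite a zero first stage and unbounded outcomes.

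**Keywords:** Multidimensional unobserved heterogeneity, instrumental variables, convex order, log-concavity, partial identification

## 1 Introduction

Bounds on policy relevant treatment effects (PRTEs) depend on the sense in which the instrument is exogenous. In Manski (1990), the instrument does not shift the means of the potential outcomes. In Balke and Pearl (1997) and Kitagawa (2021), it does not shift their distributions. Ura and Zhang (2024) use a third notion. There is a random vector $V$, independent of the instrument, given which the potential outcomes are mean-independent of the treatment and the instrument. We call this *latent mean independence*. It is the assumption of Mogstad, Santos, and Torgovitsky (2018) with the threshold-crossing rule removed.

The third notion lies between the other two, and it looks much closer to the first. It restricts only means, $V$ may have any dimension, and treatment selection is arbitrary. Indeed, the convex-relaxation bounds of Ura and Zhang reduce to Manski's bounds when no shape restriction is imposed. To our knowledge, the distance between latent mean independence and statistical independence has not been measured.

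This paper measures it. Under either assumption, the sharp bounds on a mean potential outcome have width $1-T$ times the outcome range, for a number $T$ determined by the data. Under statistical independence, $T$ is the integral of the upper envelope of the observed sub-densities. We obtain three results on its latent counterpart.

First, the counterpart is the mass of a single measure, the least envelope (Theorem 1). This measure gives both bounds and the sharp testable implication for a discrete, continuous, or vector instrument. The bounds are attained with scalar heterogeneity and a selection rule that has two thresholds.

Second, the two masses are within a universal factor of each other whenever the outcome densities are log-concave and ordered by likelihood ratio (Theorem 2). The factor does not depend on the number of instrument values or on the propensity score. Neither shape condition can be dropped.

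Third, we obtain exact constants for location shifts (Theorem 3). The density envelope grows at a rate set by the height of the error density. The least envelope grows at a rate set by the longest uniform distribution that is less dispersed than the error.

Section 2 sets up the model. Section 3 constructs the least envelope, and Section 4 compares it with the density envelope. Section 5 gives numerical examples, and Section 6 concludes. The proofs are collected in the Appendix.

### 1.1 Related Literature

The closest earlier work is Huber, Laffers, and Mellace (2017). For a binary instrument, they assume mean independence within compliance types and derive sharp bounds by optimizing over the share of defiers. Their assumption is latent mean independence with $V$ equal to the type, and their bounds can improve on Manski's. We allow any instrument and quantify the comparison with statistical independence. Proposition 2 shows that applying binary-instrument bounds to every pair of instrument values can lose all of the information.

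Under statistical independence, bounds and testable implications are studied by Pearl (1995), Manski (2003), Kitagawa (2021), and Kolesár, Montiel Olea, and Roth (2026). Bai et al. (2024) show that the mean-independence and independence bounds agree when the data are compatible with a generalized monotonicity condition. We are concerned with data for which they disagree. Marx (2024) constrains marginal treatment effects through the convex order, and Tan, Blanchet, and Syrgkanis (2026) do related work through optimal transport. Both maintain threshold crossing and statistical independence.

Two of our tools are borrowed. The quantile window in Lemma 1 is the shadow of an atom from Beiglböck and Juillet (2016), and we follow them in working with potentials of measures. A shadow is found inside a given measure, whereas we look for the least measure that accommodates a whole family. The resulting recursion is a gambling problem in the sense of Dubins and Savage (1965).

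## 2 Model Setup and Target Parameters

We observe $(Y,D,Z)$, where $D\in\{0,1\}$ and $Y=DY_1+(1-D)Y_0$. The potential outcomes are integrable and take values in a closed interval $\mathcal Y$, which may be unbounded. When it is bounded, we normalize it to $[0,1]$ unless stated otherwise. The instrument $Z$ is a random vector. Covariates are held fixed and suppressed. Ura and Zhang maintain the following assumption.

**Assumption 1.** There is a random vector $V$, uniform on $[0,1]^K$ and independent of $Z$, such that $E[Y_d\mid D,Z,V]=m_d(V)$ for $d=0,1$.

We consider targets of the form
$$C+c_0E[Y_0]+c_1E[Y_1],$$
where $C$, $c_0$, and $c_1$ are identified. By Lemma 3 of Ura and Zhang, this covers every PRTE whose weights do not depend on $V$. Examples are the average treatment effect (ATE), the effects on the treated and the untreated, and the average selection bias. We state results for $Y_1$. Those for $Y_0$ follow by replacing $D$ with $1-D$.

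### 2.1 Exogeneity Conditions

**Condition 1 (Mean Independence).** $E[Y_1\mid Z]=E[Y_1]$.

**Condition 2 (Latent Mean Independence).** The statement in Assumption 1 holds for $d=1$.

**Condition 3 (Statistical Independence).** $Y_1$ is independent of $Z$.

Condition 3 implies Condition 2, with the randomized rank of $Y_1$ as a coordinate of $V$. Condition 2 implies Condition 1. The three coincide for a binary outcome, so the differences below do not arise in the numerical designs of Ura and Zhang.

Let $Q_z(\cdot)=P(Y\in\cdot\,,D=1\mid Z=z)$, and let $|\mu|$ denote the total mass of a measure $\mu$. The propensity score is $p(z)=|Q_z|$. For $\mathcal Y=[0,1]$, the sharp bounds on $E[Y_1]$ under Condition 1 are $[B_0,1-A_0]$, where
$$A_0=\operatorname{ess\,sup}E[D(1-Y)\mid Z],\qquad B_0=\operatorname{ess\,sup}E[DY\mid Z].\tag{1}$$
Their width is $1-T_{\rm mean}$, with $T_{\rm mean}=A_0+B_0$.

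These are also the convex-relaxation bounds when all IV-like functions are used, the McCormick limits are $0$ and $1$, and no shape restriction is imposed. Lemma 4 of Ura and Zhang gives one inclusion, and functions that are constant in $v$ attain every point.

Under Condition 3, a distribution of $Y_1$ is compatible with the data if and only if it dominates almost every $Q_z$ setwise (Manski, 2003; Kitagawa, 2021). The sharp bounds therefore have width $1-T_{\rm ind}$, where
$$T_{\rm ind}=\inf\{|\mu|:\ \mu\ge Q_z\text{ for a.e. }z\}.$$

## 3 Identification Analysis

In this section, we find the object that replaces the density envelope under Condition 2. We then turn to the two potential outcomes together.

### 3.1 Envelopes

For finite measures with finite first moments, write $\nu\le_{cx}Q$ if $\int\phi\,d\nu\le\int\phi\,dQ$ for every convex $\phi$. This forces equal masses and equal first moments.

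We call a finite measure $\mu$ on $\mathcal Y$ an **envelope** if, for almost every $z$, there is a measure $\nu_z\le\mu$ with $\nu_z\le_{cx}Q_z$. Define
$$T_{\rm lat}=\inf\{|\mu|:\ \mu\text{ is an envelope}\}.$$
Taking $\nu_z=Q_z$ shows that $T_{\rm lat}\le T_{\rm ind}$.

For an envelope and almost every $z$,
$$\int\psi\,dQ_z\le\int\psi\,d\nu_z\le\int\psi^+d\mu\tag{2}$$
for all Lipschitz concave $\psi$. By monotone approximation, (2) extends to all upper semicontinuous concave $\psi:\mathbb R\to[-\infty,\infty)$ that are bounded above.

For $a<b<c$, define the tent function
$$\psi_{abc}(y)=\frac{\min\{(y-a)(c-b),\ (b-a)(c-y)\}}{c-a}.$$
It peaks at $b$ and is negative outside $[a,c]$.

**Lemma 1.** *Let $\mathcal Y=[0,1]$, and let $\mu$ be a finite measure with nondecreasing quantile function $m$ on $(0,|\mu|)$. The following are equivalent.*

*(a) $\mu$ is an envelope.*

*(b) For a.e. $z$, the inequality $\int\psi\,dQ_z\le\int\psi^+d\mu$ holds for all $\psi$ of the form $\psi_{abc}$, $c-y$, or $y-a$, with parameters in $[0,1]$.*

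*(c) There is a measurable function $\underline v$ such that, for a.e. $z$, the image under $m$ of Lebesgue measure on $(\underline v(z),\underline v(z)+p(z))\subseteq(0,|\mu|)$ is dominated by $Q_z$ in the convex order.*

**Lemma 2.** *Under Condition 2, the distribution of $m_1(V)$ is an envelope of mass one. Conversely, if $\mathcal Y=[0,1]$, every envelope of mass one is the distribution of $m_1(V)$ in a model that satisfies Condition 2 and reproduces the data. In this model, $m_1$ is a nondecreasing function of the first coordinate $V_1$ alone, and*
$$D=1\{\underline v(Z)<V_1\le\underline v(Z)+p(Z)\}.\tag{3}$$

For one potential outcome, then, anything that multidimensional heterogeneity can generate is also generated by a scalar unobservable and two thresholds. Lemma 2 also shows that $T_{\rm lat}\le1$ is a testable implication, whether or not the outcome is bounded.

### 3.2 The Least Envelope

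Let $\mathcal Y=[0,1]$ and define the identified functional
$$r(\psi)=\max\{0,\ \operatorname{ess\,sup}E[D\psi(Y)\mid Z]\}.$$
Start from $W_0\equiv0$, keep $W_k(0)=W_k(1)=0$, and set
$$W_{k+1}(b)=\sup_{0\le a<b<c\le1}\Big\{\frac{c-b}{c-a}W_k(a)+\frac{b-a}{c-a}W_k(c)+r(\psi_{abc})\Big\},\tag{4}$$
$$A_k=\sup_{0<c\le1}\frac{W_k(c)+r(c-y)}{c},\qquad B_k=\sup_{0\le a<1}\frac{W_k(a)+r(y-a)}{1-a}.\tag{5}$$
In words, $W_k(b)$ is the largest expected reward from $k$ fair bets starting at $b$, when a bet that moves $b$ to $a$ or $c$ pays $r(\psi_{abc})$. At $k=0$ the suprema in (5) are attained at $c=1$ and $a=0$, so (5) agrees with (1).

**Theorem 1.** *The sequences $W_k$, $A_k$, and $B_k$ increase to limits $W$, $A$, and $B$, with the following properties.*

*(i) $T_{\rm lat}=A+B$. If this is finite, there is a unique envelope $\mu^\star$ such that $\int g\,d\mu^\star\le\int g\,d\mu$ for every envelope $\mu$ and every continuous concave $g\ge0$. It equals $-W''$ on $(0,1)$ and has atoms $A-W'(0+)$ at $0$ and $B+W'(1-)$ at $1$.*

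*(ii) The data are compatible with Condition 2 if and only if $A+B\le1$. In that case, the sharp identified set for $E[Y_1]$ is $[B,1-A]$.*

We call $\mu^\star$ the least envelope. Its existence is not automatic, because each $Q_z$ can be contracted in many ways. Theorem 1 shows that one choice is best for both bounds and for the specification test.

The convex-relaxation bounds are step zero of the recursion. Every later step gives valid bounds that are weakly tighter. Restricting the suprema to a grid also preserves validity, since it can only lower $A_k$ and $B_k$.

### 3.3 Bounds on Treatment Effects

Let $I_d$ be the interval that Theorem 1 gives for $E[Y_d]$.

**Corollary 1.** *Let $\mathcal Y=[0,1]$. Under Assumption 1, the target lies in $C+c_0I_0+c_1I_1$. This set is sharp if the vector $V$ is allowed to differ between $d=0$ and $d=1$.*

A common $V$ can carry further information across the two treatment states, as joint independence does in Balke and Pearl (1997). The next result gives conditions under which it does not. Write $q_z=P(D=0\mid Z=z)$ and $\bar y_z=E[Y\mid D=0,Z=z]$.

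**Proposition 1.** *Let $\mathcal Y=[0,1]$. The interval $I_1$ is sharp under Assumption 1 in each of the following cases.*

*(a) $\bar y_z$ does not depend on $z$.*

*(b) $Z$ has finite support, the vector $q=(q_z)$ lies in no proper subspace spanned by zero-one vectors, and*
$$\max_{z,z'}|\bar y_z-\bar y_{z'}|\le\epsilon(q)\,\min_zE\big[|Y-\bar y_z|\ \big|\ D=0,Z=z\big],$$
*where $\epsilon(q)>0$ depends only on $q$.*

The condition on $q$ excludes finitely many subspaces. The least envelope is therefore sharp for the effect on the untreated whenever $q$ is generic and the untreated means vary little relative to the untreated dispersion.

## 4 Identification Power Relative to Statistical Independence

We now compare $T_{\rm lat}$ with $T_{\rm ind}$. Both masses are defined for unbounded outcomes, and the results of this section allow them.

### 4.1 Ordered Log-Concave Outcomes

**Assumption 2.** For almost every $z$ with $p(z)>0$, the distribution of $Y$ given $D=1$ and $Z=z$ has a log-concave density $f_z$. Any two of these densities are ordered by likelihood ratio. That is, in one of the two orders, $f_z(y)f_{z'}(y')\ge f_z(y')f_{z'}(y)$ for all $y<y'$.

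Assumption 2 concerns observables only. It covers log-concave location families and natural exponential families with log-concave densities. It places no restriction on $p(z)$.

**Theorem 2.** *Under Assumption 2,*
$$T_{\rm lat}\le T_{\rm ind}\le\big(7-6\log2+(\log2)^2\big)\,T_{\rm lat}\le\tfrac{10}{3}\,T_{\rm lat}.$$

With a bounded outcome, latent mean independence thus rules out at least 30 percent as much of the range as statistical independence does. The guarantee has most force when treatment is uncommon at each instrument value but different values select different people.

The convex relaxation has no such guarantee. It satisfies $T_{\rm mean}\le2\operatorname{ess\,sup}p(Z)$, while Theorem 3 below shows that $T_{\rm ind}$ can equal one with an arbitrarily small propensity score.

Both parts of Assumption 2 are needed. In the two examples below, $z\in\{1,\dots,n\}$ and $p(z)=1/n$.

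*Without the ordering.* Let $f_z$ be uniform on $[-n^z,n^z]$. An atom at zero is an envelope, so $T_{\rm lat}=1/n$. However, $T_{\rm ind}\ge(n-1)/n$.

*Without log-concavity.* Give $i\in\{0,\dots,n+1\}$ probability proportional to $\epsilon^{(i-z)^2}$, and then move the two extreme support points to $-R$ and $R$. This family is ordered by likelihood ratio, and $T_{\rm ind}\to1$ as $\epsilon\to0$. For large $R$, the interior mass of each $Q_z$ can be pooled with part of its atom at $-R$ to form an atom at zero. Hence $T_{\rm lat}\le(1+2\epsilon)/n$.

### 4.2 Location Shifts

**Assumption 3.** The support of $Z$ is $[0,\Delta]$ with $\Delta>0$, and $p(z)=p>0$. Given $D=1$ and $Z=z$, the outcome is distributed as $z+\varepsilon$, where $\varepsilon$ has a log-concave density $f$.

Let $\|f\|=\sup f$. Let $\ell$ be the greatest length of an interval whose uniform distribution is dominated by that of $\varepsilon$ in the convex order.

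**Theorem 3.** *Under Assumption 3, the following hold.*

*(i) $T_{\rm ind}=p(1+\Delta\|f\|)$ and $p\Delta/\ell\le T_{\rm lat}\le p(1+\Delta/\ell)$. Hence $T_{\rm lat}/T_{\rm ind}\to1/(\ell\|f\|)$ as $\Delta\to\infty$.*

*(ii) $T_{\rm lat}\ge T_{\rm ind}/2$. The constant $1/2$ cannot be improved, even for bounded outcomes and data compatible with Condition 3.*

*(iii) If $f$ is symmetric, then $\ell=4E|\varepsilon-E\varepsilon|$. Moreover, $T_{\rm lat}=p(1+\Delta/\ell)$ whenever $\Delta$ is an integer multiple of $\ell/2$.*

The contribution of the instrument is $T-p$. At the values of $\Delta$ in (iii), latent mean independence retains exactly the fraction $1/(\ell\|f\|)$ of the contribution under statistical independence. Table 1 lists this fraction.

**Table 1: Fraction retained by latent mean independence**

| Error | Uniform | Normal | Triangular | Logistic | Laplace |
|---|---|---|---|---|---|
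| $1/(\ell\lVert f\rVert)$ | $1$ | $\pi/4$ | $3/4$ | $1/(2\log2)$ | $1/2$ |

Theorems 2 and 3 place the best factor under Assumption 2 between $2$ and $3.33$. We have not determined it.

## 5 Numerical Illustration

### 5.1 Bounds on a Mean Potential Outcome

We take Assumption 3 with $\varepsilon$ triangular on $[-1,1]$ and $\mathcal Y=[-1,\Delta+1]$. The untreated outcome has the same distribution at every $z$. The threshold-crossing model is refuted here, because the treated mean moves while the propensity score does not.

Since $\ell=4/3$, Theorem 3(iii) gives the widths in Table 2 exactly. By symmetry, each interval is centered at $\Delta/2$. By Proposition 1(a), the least-envelope bounds are sharp under Assumption 1.

**Table 2: Bounds on $E[Y_1]$**

| $p$ | $\Delta$ | Convex relaxation | Least envelope | Statistical independence |
|---|---|---|---|---|
| 1/2 | 2/3 | [−0.167, 0.833] | [0.000, 0.667] | [0.111, 0.556] |
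| 2/5 | 4/3 | [−0.067, 1.400] | [0.333, 1.000] | [0.556, 0.778] |
| 1/4 | 8/3 | [−0.083, 2.750] | [0.750, 1.917] | [1.139, 1.528] |
| 1/5 | 4 | [0.000, 4.000] | [1.400, 2.600] | {2.000} |

The first two columns of bounds rest on the same assumption. In the last three designs, only the least envelope shows that $E[Y_1]$ is strictly positive.

### 5.2 Point Identification without a First Stage

**Proposition 2.** *Let $\mathcal Y=\mathbb R$, $Z\in\{-1,0,1\}$, and $p(z)=1/2$. Suppose that $Y$ given $(D,Z)=(d,z)$ is $N(\alpha_d+hz,\sigma^2)$. Put $h^\star=2\sigma\sqrt{2/\pi}$.*

*(i) If $h>h^\star$, the data refute Assumption 1.*

*(ii) If $h=h^\star$, the data are compatible with Assumption 1, and the ATE is point identified as $\alpha_1-\alpha_0$.*

*(iii) For every $h$, the data from any two instrument values are compatible with Assumption 1 and leave the ATE unrestricted.*

Manski's bounds are the whole real line in this example. Part (ii) concerns a boundary value of $h$, but the information does not appear suddenly there. For any symmetric error with mean absolute deviation $\tau$, the proof gives $T_{\rm lat}\ge3/2-\tau/h$ in each treatment state. With a bounded outcome, the width of the bounds therefore tends to zero as $h$ rises to $2\tau$.

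## 6 Conclusion

Mean independence given unrestricted heterogeneity is considerably stronger than mean independence. For each potential outcome, its content is a least envelope, which a one-dimensional recursion computes from the convex-relaxation bounds. For ordered log-concave outcomes, this envelope carries a fixed share of the identifying power of statistical independence. The assumption thus yields tighter bounds than the relaxation reports, and it is also easier to refute.

We have not found the best constant in Theorem 2, characterized all the information that a common $V$ carries across treatment states, or studied inference.

## Appendix: Proofs

We use three published results.

- **Martingale couplings.** If $\nu\le_{cx}Q$ are probability measures, there are $M\sim\nu$ and $Y\sim Q$ with $E[Y\mid M]=M$ (Strassen, 1965). If $\nu$ and $Q$ depend measurably on a parameter, the coupling can be chosen measurably (Leskelä and Vihola, 2017).
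- **Log-concavity.** If a density is log-concave, so are its distribution function $F$ and $\bar F=1-F$ (Bagnoli and Bergstrom, 2005).
- **Khinchine's theorem.** A variable with a nonincreasing density on $[0,\infty)$ is distributed as $US$, where $U$ is uniform on $[0,1]$ and $S\ge0$ is independent of $U$ (Dharmadhikari and Joag-Dev, 1988). For a unimodal density symmetric about zero, the same holds with $U$ uniform on $[-1,1]$.

### Proof of Lemma 1

Clearly (c) implies (a), and (a) implies (b) by (2). Assume (b). Fix $z$ with $p=p(z)>0$, and write $Q=Q_z$. Adding the inequalities for $1-y$ and $y$ gives $p\le|\mu|$.

With $c=m(p-)$, the inequality for $c-y$ reads $cp-\int y\,dQ\le\int_0^p(c-m)$. Hence $\int_0^pm\le\int y\,dQ$. Symmetrically, $\int_{|\mu|-p}^{|\mu|}m\ge\int y\,dQ$. There is therefore a smallest $\underline v\in[0,|\mu|-p]$ with
$$\int_{\underline v}^{\underline v+p}m=\int y\,dQ.$$
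It is measurable in $z$, because the left side is continuous and nondecreasing in $\underline v$.

Let $\nu$ be the image under $m$ of Lebesgue measure on this window. Put $a=m(\underline v+)$ and $c=m((\underline v+p)-)$. Then $\nu$ is supported on $[a,c]$, agrees with $\mu$ on $(a,c)$, and has the mass and first moment of $Q$. It remains to show that $\int(y-b)^+d\nu\le\int(y-b)^+dQ$ for every $b$.

If $b\notin(a,c)$, then $(y-b)^+$ agrees on $[a,c]$ with one of its affine minorants, and the inequality follows. If $b\in(a,c)$, then
$$\int\psi_{abc}\,d\nu=\int\psi_{abc}^+\,d\mu\ge\int\psi_{abc}\,dQ.$$
Since $\psi_{abc}(y)+(y-b)^+$ is affine, this is the required inequality. ∎

### Proof of Lemma 2

Let $\mu$ be the distribution of $m_1(V)$, and let $\nu_z(\cdot)=P(m_1(V)\in\cdot\,,D=1\mid Z=z)$. Independence of $V$ and $Z$ gives $\nu_z\le\mu$. Jensen's inequality given $(D,Z,V)$ gives
$$E[D\phi(m_1(V))\mid Z]\le E[D\phi(Y)\mid Z]$$
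for convex $\phi$. Countably many $\phi$ determine the convex order, so $\nu_z\le_{cx}Q_z$ for a.e. $z$.

Conversely, take $m$ and $\underline v$ from Lemma 1(c). Draw $Z$ from its observed distribution, draw $V$ independently, and define $D$ by (3). If $D=1$, draw $Y_1$ given $(Z,V)$ from a martingale coupling of $m(V_1)$ with $Q_Z/p(Z)$. If $D=0$, set $Y_1=m(V_1)$. Draw $Y_0$ from the observed distribution of $Y$ given $D=0$ and $Z$, wherever that is defined. This model reproduces the data and satisfies $E[Y_1\mid D,Z,V]=m(V_1)$. ∎

### Proof of Theorem 1

Let $G_b(y)=\min(b,y)\,(1-\max(b,y))$ and $\lambda=(c-b)/(c-a)$. The following identities hold on $[0,1]$, as can be checked on each linear piece:
$$\psi_{abc}^+=G_b-\lambda G_a-(1-\lambda)G_c,$$
$$(c-y)^+=c(1-y)-G_c(y),\qquad(y-a)^+=(1-a)y-G_a(y).$$
For a finite measure $\mu$, define
$$W_\mu(b)=\int G_b\,d\mu,\qquad A_\mu=\int(1-y)\,d\mu,\qquad B_\mu=\int y\,d\mu.$$
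This triple determines $\mu$, and $|\mu|=A_\mu+B_\mu$.

By continuity, Lemma 1(b) needs to be checked only at rational parameters, so its null sets can be combined. Hence $\mu$ is an envelope if and only if its triple satisfies, for all parameter values,
$$\begin{aligned}
W_\mu(b)&\ge\lambda W_\mu(a)+(1-\lambda)W_\mu(c)+r(\psi_{abc}),\\
cA_\mu&\ge W_\mu(c)+r(c-y),\\
(1-a)B_\mu&\ge W_\mu(a)+r(y-a).
\end{aligned}\tag{6}$$

First, we bound every envelope from below. The map in (4) is monotone and $W_1\ge W_0$, so the three sequences increase. By induction on $k$, (6) gives $W_\mu\ge W_k$, and then $A_\mu\ge A_k$ and $B_\mu\ge B_k$. Therefore
$$W_\mu\ge W,\qquad A_\mu\ge A,\qquad B_\mu\ge B.\tag{7}$$
In particular, no envelope exists if $A+B=\infty$.

Second, we show that these lower bounds come from one envelope. Suppose $A+B<\infty$. Letting $k\to\infty$ in (4) and (5) shows that $(W,A,B)$ satisfies (6). Since $r\ge0$, the function $W$ is concave and
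$$0\le W(b)\le\min\{bA,(1-b)B\}.$$
Thus $W$ is continuous, with $W'(0+)\le A$ and $-W'(1-)\le B$.

It follows that $\mu^0=-W''$ is a finite nonnegative measure on $(0,1)$. Integration by parts gives $W_{\mu^0}=W$, $A_{\mu^0}=W'(0+)$, and $B_{\mu^0}=-W'(1-)$. Atoms at $0$ and $1$ do not affect $W_\mu$. Adding the two atoms in the statement therefore yields a measure $\mu^\star$ with triple $(W,A,B)$. By (6), it is an envelope.

Every continuous concave $g\ge0$ can be written as
$$g(y)=g(0)(1-y)+g(1)y+\int G_b(y)\,(-g'')(db).$$
Together with (7), this proves that $\mu^\star$ is least. Any least envelope has the same triple, so it is unique. This proves (i).

Finally, we prove (ii). Under Condition 2, the distribution $\mu$ of $m_1(V)$ is an envelope with $B_\mu=E[Y_1]$ and $A_\mu=1-E[Y_1]$. By (7), $B\le E[Y_1]\le1-A$. Conversely, take $\beta\in[B,1-A]$. The measure
$$\mu^\star+(\beta-B)\delta_1+(1-A-\beta)\delta_0$$
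is an envelope with mass one and mean $\beta$, so Lemma 2 applies. ∎

### Proof of Corollary 1

Validity follows from Theorem 1. For sharpness, fix a point of $I_0\times I_1$. For each $d$, Lemma 2 gives a distribution of $(Y,D,Z,V^{(d)},Y_d)$ that attains coordinate $d$ and has the observed marginal for $(Y,D,Z)$. Combine the two distributions conditionally independently given $(Y,D,Z)$. Each of them is preserved, and $Y=Y_D$. ∎

### Proof of Proposition 1

Start from the model of Lemma 2 that attains a given point of $I_1$. It suffices to find $m_0(V)\in[0,1]$ whose distribution given $(D=0,Z=z)$ is dominated in the convex order by that of $Y$. We can then draw $Y_0$ by a martingale coupling when $D=0$, and set $Y_0=m_0(V)$ when $D=1$. In case (a), take $m_0$ constant.

In case (b), label the instrument values $1,\dots,n$. Let $\chi_z(V)$ indicate that $V$ is untreated at $z$ under (3), so that $E[\chi]=q$. The matrix $\Sigma=E[\chi\chi']$ is nonsingular, since otherwise the support of $\chi$ would span a proper subspace containing $q$. The distributions on $\{0,1\}^n$ with mean $q$ form a compact set. Hence the smallest eigenvalue of $\Sigma$ is at least some $\lambda(q)>0$.

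Put $\eta_z=q_z(\bar y_z-\bar y_1)$ and $m_0=\bar y_1+\chi'\Sigma^{-1}\eta$. Then $E[m_0\chi_z]=q_z\bar y_z$, and
$$|m_0-\bar y_z|\le\big(1+n/\lambda(q)\big)\max_{z',z''}|\bar y_{z'}-\bar y_{z''}|.$$
Take $\epsilon(q)=\tfrac12(1+n/\lambda(q))^{-1}$. Then $m_0$ is within half a mean absolute deviation of each $\bar y_z$.

If some deviation is zero, we are in case (a). Otherwise, within each untreated cell, $m_0$ lies between $E[Y\mid Y\le\bar y_z]$ and $E[Y\mid Y>\bar y_z]$. Its distribution is therefore dominated by the two-point distribution on these values with mean $\bar y_z$. That distribution is in turn dominated by the distribution of $Y$. ∎

### Proof of Theorem 2

Let $\mu$ be an envelope. Discard a null set of instrument values, so that (2) and Assumption 2 hold at all remaining ones. The setwise supremum of the remaining $Q_z$ is the increasing limit of the suprema over finite subfamilies. It therefore suffices to bound $\int\max_jg_j$ for finitely many sub-densities $g_j=p_jf_j$.

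Order the $f_j$ increasingly in likelihood ratio, and take each to be positive exactly on an open interval. For $i\le j$, integrating the likelihood ratio inequality gives the standard consequences
$$F_i\ge F_j,\qquad f_iF_j\le f_jF_i.\tag{8}$$

First, we choose a monotone maximizer. On $S=\{\max_jg_j>0\}$, let $j(y)$ be the smallest index that maximizes $g_j(y)$. Suppose $y<y'$ and $j=j(y)>i=j(y')$. Then $g_j(y)>g_i(y)$, $g_i(y')\ge g_j(y')$, and $g_i(y')>0$. Hence $g_i(y')g_j(y)>g_i(y)g_j(y')$, which contradicts the ordering. So $j(\cdot)$ is nondecreasing on $S$, and we extend it monotonically to $\mathbb R$.

Second, we attach a test function to each $y\in S$. With $j=j(y)$, define
$$h_y(x)=\min\Big\{\frac{F_j(x)}{F_j(y)},\ \frac{\bar F_j(x)}{\bar F_j(y)}\Big\},\qquad\psi_y(x)=f_j(y)\Big(1+\tfrac12\log h_y(x)\Big).$$
The function $\psi_y$ is concave, upper semicontinuous, and bounded above.

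If $X$ has density $f_j$, then $h_y(X)$ is uniform on $(0,1)$ conditionally on either side of $y$. Hence $E[\log h_y(X)]=-1$, and $\int\psi_yg_j=g_j(y)/2$. Applying (2) and integrating over $y$ gives
$$\frac12\int\max_jg_j\le\int\Big(\int_S\psi_y^+(x)\,dy\Big)\mu(dx).\tag{9}$$

Third, we bound the inner integral. Fix $x$, and put
$$t=F_{j(x)}(x),\qquad\rho(u)=\frac{f_{j(u)}(u)}{F_{j(u)}(u)},\qquad s(y)=\int_x^y\rho(u)\,du,$$
with $0/0=0$. Consider $y\in S$ with $y>x$ and $h_y(x)>0$. By (8), $F_i(x)>0$ for all $i\le j(y)$, and $\rho\le f_{j(y)}/F_{j(y)}$ on $(x,y)$. Integrating the latter gives
$$s(y)\le-\log h_y(x).$$

On $[x,y]$, the function $u\mapsto\log F_{j(u)}(u)$ has derivative $\rho$ between the jumps of $j(\cdot)$. By (8), its jumps are downward. Hence
$$F_{j(y)}(y)\le\min\{1,te^{s(y)}\}.$$
Since $f_{j(y)}(y)=\rho(y)F_{j(y)}(y)$, the last two displays give
$$\psi_y^+(x)\le\rho(y)\min\{1,te^{s(y)}\}\,\big(1-s(y)/2\big)^+.$$
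Changing variables from $y$ to $s$ yields
$$\int_{S\cap(x,\infty)}\psi_y^+(x)\,dy\le\Gamma(t):=\int_0^2\min\{1,te^s\}\,(1-s/2)\,ds.$$

Reflecting the outcome axis bounds the integral over $y<x$ by $\Gamma(1-t)$. Since $\Gamma$ is concave, the inner integral in (9) is at most $2\Gamma(1/2)$. Therefore $\int\max_jg_j\le4\Gamma(1/2)\,|\mu|$. Splitting the integral that defines $\Gamma(1/2)$ at $s=\log2$ gives
$$4\Gamma(1/2)=(3-2\log2)+(2-\log2)^2=7-6\log2+(\log2)^2\approx3.322.\qquad∎$$

### Proof of Theorem 3

For Lipschitz $\psi$, the integral $\int\psi\,dQ_z$ is continuous in $z$. Hence $\int\psi\,dQ_z\le\int\psi^+d\mu$ holds for every envelope at every $z\in[0,\Delta]$, and it extends to the other test functions as before.

**(i)** Unimodality gives $\int\sup_{z\in[0,\Delta]}f(y-z)\,dy=1+\Delta\|f\|$. Since $z\mapsto Q_z$ is continuous in total variation, this yields the formula for $T_{\rm ind}$.

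For $t\in(0,1)$ and $\xi=F^{-1}(t)$, put
$$\gamma(t)=E[\varepsilon\mid\varepsilon>\xi]-E[\varepsilon\mid\varepsilon<\xi]=\frac{1}{t(1-t)}\int_0^t\big(E\varepsilon-F^{-1}(u)\big)\,du.$$
The convex order compares these integrated quantiles, and a uniform distribution has $\gamma$ equal to half its length. Hence $\ell=2\inf_t\gamma(t)$. The slope of $F^{-1}$ is at least $1/\|f\|$, so $\ell\ge1/\|f\|>0$.

For the upper bound, take the measure with density $p/\ell$ on $[E\varepsilon-\ell/2,\ E\varepsilon+\Delta+\ell/2]$. Its restriction to the interval of length $\ell$ centered at $z+E\varepsilon$ is dominated by $Q_z$ in the convex order. It is therefore supported in $\mathcal Y$ and is an envelope, with mass $p(1+\Delta/\ell)$.

For the lower bound, given $\xi$, $t=F(\xi)$, and a number $\gamma>0$, define
$$w(y)=\frac{(\xi-y)^+}{t\gamma}+\frac{(y-\xi)^+}{(1-t)\gamma},\qquad\kappa=\frac{1-w/2}{\gamma}.$$
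If $t\in\{0,1\}$, we read $0/0$ as $0$ and a positive number divided by $0$ as $+\infty$. The function $\kappa$ is concave, and $\kappa^+$ is a probability density. Let $H$ be its distribution function.

Apply (2) to $\kappa(\cdot-z)$ at instrument value $z$, and integrate over $z\in[0,\Delta]$. This gives
$$\frac{p\Delta}{\gamma}\Big(1-\tfrac12E[w(\varepsilon)]\Big)\le\int\big[H(x)-H(x-\Delta)\big]\,\mu(dx).\tag{10}$$
With $\gamma=\gamma(t)$, we have $E[w(\varepsilon)]=1$. So $|\mu|\ge p\Delta/(2\gamma(t))$, and we optimize over $t$.

**(ii)** Now let $\xi$ be a mode of $f$, and take $\gamma=1/\|f\|$. The concave functions $\log F$ and $\log\bar F$ lie below their tangents at $\xi$. Hence $F(y)\le te^{-w(y)}$ for $y<\xi$, and $\bar F(y)\le(1-t)e^{-w(y)}$ for $y>\xi$. Conditionally on either side of $\xi$, the variable $w(\varepsilon)$ is thus stochastically smaller than a standard exponential. Its conditional mean is at most $1$, and its conditional second moment is at most $2$. In particular, the left side of (10) is at least $p\Delta\|f\|/2$.

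We next use the two endpoints of the instrument. To the left of $\xi$, we have $H=t\,[(1-w/2)^+]^2$, which is convex. To the right, we have $1-H=(1-t)[(1-w/2)^+]^2$, so $H$ is concave there. Let $\Lambda(y)=t+(y-\xi)/\gamma$, and define
$$\psi_L=1-\max(H,\Lambda),\qquad\psi_R=\min(H,\Lambda).$$
Both functions are concave and Lipschitz. They satisfy $\psi_L^+\le1-H$, $\psi_R^+\le H$, and $\psi_L+\psi_R=1-|H-\Lambda|$.

Moreover, $|H-\Lambda|$ is at most $tw^2/4$ to the left of $\xi$ and at most $(1-t)w^2/4$ to the right. Hence
$$E[(\psi_L+\psi_R)(\varepsilon)]\ge1-\tfrac12\big(t^2+(1-t)^2\big)\ge\tfrac12.$$
Apply (2) to $\psi_L$ at $z=0$ and to $\psi_R(\cdot-\Delta)$ at $z=\Delta$. Adding the two inequalities gives
$$\frac p2\le\int\big[1-H(x)+H(x-\Delta)\big]\,\mu(dx).$$
Adding (10) yields $|\mu|\ge p(1+\Delta\|f\|)/2=T_{\rm ind}/2$.

For optimality, let $\varepsilon$ be a standard exponential truncated to $[0,R]$. In Khinchine's representation, $E[US\mid U]$ is uniform on $[0,2E\varepsilon]$, so $\ell\ge2E\varepsilon$. As $R\to\infty$, we have $2E[\varepsilon]\,\|f\|\to2$. Take $p=1/(1+\Delta\|f\|)$, so that $T_{\rm ind}=1$. By (i), letting $\Delta$ and then $R$ grow brings $T_{\rm lat}$ arbitrarily close to $1/2$.

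**(iii)** Center $\varepsilon$ and put $\tau=E|\varepsilon|$. In the symmetric Khinchine representation, $E[US\mid U]$ is uniform on $[-2\tau,2\tau]$. So $4\tau\le\ell\le2\gamma(1/2)=4\tau$.

Let $\Delta=2k\tau$ and $z_j=2j\tau$ for $j=0,\dots,k$. Define
$$\psi_0=1-\frac{(y-z_0)^+}{2\tau},\qquad\psi_j=1-\frac{|y-z_j|}{2\tau}\quad(0<j<k),\qquad\psi_k=1-\frac{(z_k-y)^+}{2\tau}.$$
These functions are concave, and their positive parts sum to one. Their integrals against $Q_{z_j}$ equal $3p/4$ at the two ends and $p/2$ otherwise. Summing (2) over $j$ gives $|\mu|\ge p(1+k/2)=p(1+\Delta/\ell)$, which matches the upper bound in (i). ∎

### Proof of Proposition 2

Put $\tau=\sigma\sqrt{2/\pi}$, so that $h^\star=2\tau$. Fix a treatment state $d$, and shift the outcome so that $\alpha_d=0$. Let $\mu$ be the distribution of $m_d(V)$, and let $Q_z$ and $\nu_z$ refer to state $d$. For $h>0$, define
$$\psi_{-1}=1-\frac{(y+h)^+}{h},\qquad\psi_0=1-\frac{|y|}{h},\qquad\psi_1=1-\frac{(h-y)^+}{h}.$$
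Their positive parts sum to one. By (2),
$$1=|\mu|\ge\sum_z\int\psi_z\,dQ_z=\frac32-\frac{\tau}{h}.$$
This proves (i).

If $h=2\tau$, every inequality in (2) is an equality. For $z=-1$, this forces $\nu_{-1}=\mu$ on $(-\infty,0)$ and $\nu_{-1}=0$ on $(0,\infty)$. The mirror statement holds for $\nu_1$. Hence
$$E[Y_d]=\int y\,d\nu_{-1}+\int y\,d\nu_1=-\frac h2+\frac h2=0.$$
Undoing the shift gives $E[Y_d]=\alpha_d$.

For compatibility, divide $V$ into four equally likely types. At instrument value $z$, treat types $z+2$ and $z+3$. Across types $1,2,3,4$, set
$$m_1-\alpha_1=(-3,-1,1,3)\,\tau,\qquad m_0-\alpha_0=(1,3,-3,-1)\,\tau.$$
In each cell $(d,z)$, the variable $m_d(V)$ then equals $\alpha_d+hz\pm\tau$ with equal probabilities. Draw $Y_d$ from the corresponding upper or lower half of the normal distribution, and set $Y_{1-d}=m_{1-d}(V)$. This model satisfies Assumption 1 and reproduces the data, which proves (ii).

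For (iii), fix two instrument values. In each treatment state, the two observed sub-densities have a common component of some mass $\eta>0$, and we may use the same $\eta$ in both states. Assign the treated common component to always-takers and the untreated one to never-takers. The four remainders each have mass $1/2-\eta$, and we assign them to compliers and defiers. With the type drawn independently of $Z$ and encoded in $V$, Assumption 1 holds. The mean of $Y_1$ among never-takers is unrestricted, and so is the ATE. ∎
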